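# Compiling to linear neurons in one induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velez-Ginorio, Amin, Kording and Zdancewic compile Cajal, a higher-order linear language with booleans, to real matrices. Their main theorem says that a boolean program and a value compile to the same vector exactly when the program evaluates to that value. Existing proofs assemble this from four separate results: termination, multilinearity, a substitution lemma, and soundness of evaluation. We prove it by a single induction on typing, with none of the four as a prerequisite. The induction relates a program to a weighted sum of its compiled outputs. The case of functions then holds by the definition of a matrix, and the cases of applications and conditionals hold by distributivity. The same induction gives correctness for open programs.

## 1 Introduction

The Cajal compiler [1] builds the matrix of a function by compiling its body once for each basis vector. The difficulty in proving it correct is that arguments need not be basis vectors. Consider the program

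$$(\lambda f.\,f\,\mathsf{tt})\,(\lambda y.\,y).$$

The constant $\mathsf{tt}$ compiles to $\mathbf t=(1,0)^\top$. The argument compiles to the identity matrix $I=E_{11}+E_{22}$, a sum of two basis matrices. Evaluating and compiling now do different things:

- Evaluating runs the body once, with $f$ bound to the identity function.
- Compiling takes the outputs of the body at $E_{11}$ and at $E_{22}$ and adds them, giving $E_{11}\mathbf t+E_{22}\mathbf t=\mathbf t$.

The proof in [1] reconciles these in stages. A linearity lemma turns the sum into the output of the body at $I$. A substitution lemma turns that into the output of $(\lambda y.y)\,\mathsf{tt}$. An induction on evaluation chains such equations together, and a logical relation shows that evaluation ends.

But the compiler never needed the output of the body at $I$, and it never compiled $(\lambda y.y)\,\mathsf{tt}$. A proof can skip both.

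> *Make the weighted sum itself the subject of the induction.*

Our contributions are:

- We prove the compiler correctness theorem [1, Theorem 2] from one lemma, whose proof is one induction on typing (Section 4.2).
- We obtain correctness for open programs [1, Theorem 3] and termination [1, Theorem 1] from the same lemma (Section 4.3).

The language and compiler are unchanged. The complete proofs are in Appendix A and rely on no cited result. Section 5 compares them with earlier proofs and credits the ideas they use.

## 2 Linear neurons

A layer of linear neurons is a real matrix. Every space below consists of column vectors or of matrices. Each has its standard basis $b_1,b_2,\dots$, with matrix entries numbered column by column. We write $a_j$ for the coordinates of $a=\sum_j a_jb_j$.

The product $M\cdot a$ multiplies the matrix $M$ by the coordinates of $a$ and reads the result as coordinates in the output space. It distributes over weighted sums in either factor.

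Let $F$ be any function between two such spaces, linear or not. Write $[F(b_j)]_j$ for the matrix whose $j$th column lists the coordinates of $F(b_j)$. By the definition of the product,

$$[F(b_j)]_j\cdot a=\sum_j a_j\,F(b_j). \tag{1}$$

If $F$ is linear, the right side equals $F(a)$. We will not need that step.

## 3 Linear programs

Linear typing forbids discarding and duplicating variables. Equation (1) shows why a compiler that samples on a basis needs both restrictions.

- *Discarding.* The expression $(\lambda f.\,\mathsf{tt})(\lambda y.y)$ evaluates to $\mathsf{tt}$. It would compile to $\mathbf t+\mathbf t$, with one term for each of $E_{11}$ and $E_{22}$.
- *Duplicating.* Applying $\lambda f.\,f(f\,\mathsf{tt})$ to negation also gives $\mathsf{tt}$. Negation has matrix $E_{12}+E_{21}$, so the application would compile to $E_{12}^2\mathbf t+E_{21}^2\mathbf t=0$.

The proof uses the first restriction at variables and constants, whose contexts contain nothing extra. It uses the second at applications and conditionals, whose contexts split into disjoint parts.

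## 4 Cajal$(\mathbf 2,\multimap)$

### 4.1 Defining

We first recall the language of [1].

**4.1.1 Syntax.** Expressions, values and types are

$$
\begin{aligned}
e&::=x\mid\mathsf{tt}\mid\mathsf{ff}\mid\mathsf{if}\ e_1\ \mathsf{then}\ e_2\ \mathsf{else}\ e_3\mid\lambda x.e\mid e_1e_2,\\
v&::=\mathsf{tt}\mid\mathsf{ff}\mid\lambda x.e,\\
\tau&::=\mathbf 2\mid\tau_1\multimap\tau_2.
\end{aligned}
$$

Bound variables are chosen fresh. If $\sigma$ maps variables to closed values, then $\sigma(e)$ is the result of substituting them into $e$.

**4.1.2 Evaluating.** Evaluation is call-by-value:

$$
\frac{}{v\Downarrow v}
\qquad
\frac{e_1\Downarrow\lambda x.e\quad e_2\Downarrow v_2\quad\{x\mapsto v_2\}(e)\Downarrow v}{e_1e_2\Downarrow v}
$$

$$
\frac{e_1\Downarrow\mathsf{tt}\quad e_2\Downarrow v}{\mathsf{if}\ e_1\ \mathsf{then}\ e_2\ \mathsf{else}\ e_3\Downarrow v}
\qquad
\frac{e_1\Downarrow\mathsf{ff}\quad e_3\Downarrow v}{\mathsf{if}\ e_1\ \mathsf{then}\ e_2\ \mathsf{else}\ e_3\Downarrow v}
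$$

Write $e\downarrow v$ when $e$ evaluates to $v$ and to no other value. Each rule stays valid with $\downarrow$ in place of $\Downarrow$ throughout. Indeed, the form of the expression, together with the unique value of its condition if it has one, leaves only one applicable rule. The premises then force each intermediate value in turn.

**4.1.3 Typing.** A context $\Delta$ assigns types to finitely many variables. We write $\Delta_1\circ\Delta_2$ for the union of two contexts with disjoint domains.

$$
\frac{}{x:\tau\vdash x:\tau}
\qquad
\frac{}{\varnothing\vdash\mathsf{tt}:\mathbf 2}
\qquad
\frac{}{\varnothing\vdash\mathsf{ff}:\mathbf 2}
\qquad
\frac{\Delta,x:\tau_1\vdash e:\tau_2}{\Delta\vdash\lambda x.e:\tau_1\multimap\tau_2}
$$

$$
\frac{\Delta_1\vdash e_1:\tau_1\multimap\tau_2\quad\Delta_2\vdash e_2:\tau_1}{\Delta_1\circ\Delta_2\vdash e_1e_2:\tau_2}
\qquad
\frac{\Delta_1\vdash e_1:\mathbf 2\quad\Delta_2\vdash e_2:\tau\quad\Delta_2\vdash e_3:\tau}{\Delta_1\circ\Delta_2\vdash\mathsf{if}\ e_1\ \mathsf{then}\ e_2\ \mathsf{else}\ e_3:\tau}
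$$

As in [1], a *program* is a typing derivation. Its free variables are those of its context. Everything below holds for every choice of derivation.

### 4.2 Compiling

**4.2.1 The compiler.** Types compile to the spaces

$$[\![\mathbf 2]\!]=\mathbb R^2,\qquad[\![\tau_1\multimap\tau_2]\!]=\mathbb R^{\dim[\![\tau_2]\!]\times\dim[\![\tau_1]\!]}.$$

A *target environment* $\rho$ for $\Delta$ assigns a vector $\rho(x)\in[\![\tau]\!]$ to each $x:\tau$ in $\Delta$. The compiler of [1] has one rule for each typing rule. It therefore assigns to a program $\Delta\vdash e:\tau$ and an environment $\rho$ exactly one output $[\![e]\!]\rho\in[\![\tau]\!]$:

$$
\begin{aligned}
[\![x]\!]\rho&=\rho(x),\qquad[\![\mathsf{tt}]\!]=(1,0)^\top,\qquad[\![\mathsf{ff}]\!]=(0,1)^\top,\\
[\![\lambda x.e]\!]\rho&=\big[\,[\![e]\!](\rho\{x\mapsto b_j\})\,\big]_j,\\
[\![e_1e_2]\!]\rho&=[\![e_1]\!]\rho_1\cdot[\![e_2]\!]\rho_2,\\
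[\![\mathsf{if}\ e_1\ \mathsf{then}\ e_2\ \mathsf{else}\ e_3]\!]\rho&=([\![e_1]\!]\rho_1)_1\,[\![e_2]\!]\rho_2+([\![e_1]\!]\rho_1)_2\,[\![e_3]\!]\rho_2.
\end{aligned}
$$

Here $b_j$ ranges over the basis of the argument type, and $\rho_i$ is the restriction of $\rho$ to $\Delta_i$. We omit the environment when it is empty.

**4.2.2 Tracking.** We define, by recursion on $\tau$, when a vector $u\in[\![\tau]\!]$ *tracks* a closed expression $e$. Write $e\sim_\tau u$ if $e\downarrow w$ for a closed value $w$ such that:

- For $\tau=\mathbf 2$: the value $w$ is $\mathsf{tt}$ or $\mathsf{ff}$, and $u=[\![w]\!]$.
- For $\tau=\tau_1\multimap\tau_2$: the value $w$ has the form $\lambda x.e'$, and for all closed values $v$ and vectors $a$,
$$v\sim_{\tau_1}a\implies\{x\mapsto v\}(e')\sim_{\tau_2}u\cdot a.$$

The definition depends on $e$ only through $w$. So closed expressions with the same unique value are tracked by the same vectors. We drop the subscript when the type is clear.

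**4.2.3 Weighting.** A *weighting* $\mu$ of $\Delta$ gives each $x:\tau$ in $\Delta$ a finitely supported function $\mu_x:[\![\tau]\!]\to\mathbb R$. The weights need not be positive or sum to one. For a program $e$ with context $\Delta$, define

$$
\bar\mu_x=\sum_a\mu_x(a)\,a,
\qquad
\mu(\rho)=\prod_{x\in\Delta}\mu_x(\rho(x)),
\qquad
\langle e\rangle\mu=\sum_\rho\mu(\rho)\,[\![e]\!]\rho.
$$

The last sum ranges over target environments for $\Delta$ and has finitely many nonzero terms. If $\Delta$ is empty, there is one environment, of weight $1$, and the sum is just $[\![e]\!]$.

**4.2.4 Proving correctness.** The following is the main theorem of [1].

> **Theorem 1 (Compiling agrees with evaluating).** If $\varnothing\vdash e:\mathbf 2$ and $\varnothing\vdash v:\mathbf 2$, then
>
> (a) $e\Downarrow v\implies[\![e]\!]=[\![v]\!]$,
>
> (b) $e\not\Downarrow v\implies[\![e]\!]\neq[\![v]\!]$.

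*Outline of Proof.* Both parts follow from $e\sim_{\mathbf 2}[\![e]\!]$, which is the case $\Delta=\varnothing$ of this lemma.

> **Lemma 1 (Weighted sums track programs).** Let $\Delta\vdash e:\tau$. Let $\mu$ be a weighting of $\Delta$, and let $\sigma$ map the variables of $\Delta$ to closed values. If $\sigma(x)\sim\bar\mu_x$ for every $x$ in $\Delta$, then
> $$\sigma(e)\sim_\tau\langle e\rangle\mu.$$

We induct on typing. At a function, we weight the basis by the coordinates of the argument and apply (1). At an application or conditional, the sum factors along the split of the context. Details are in Appendix A.1 and A.3.

### 4.3 Linking

An open program is linked by supplying a vector for each free variable. When these vectors are compiled from values, correctness persists [1, Theorem 3].

> **Theorem 2 (Compiling agrees with evaluating after linking).** Let $\Delta\vdash e:\mathbf 2$ and $\varnothing\vdash v:\mathbf 2$. For each $x:\tau$ in $\Delta$, let $\sigma(x)$ be a value with $\varnothing\vdash\sigma(x):\tau$, and put $\rho(x)=[\![\sigma(x)]\!]$. Then
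>
> (a) $\sigma(e)\Downarrow v\implies[\![e]\!]\rho=[\![v]\!]$,
>
> (b) $\sigma(e)\not\Downarrow v\implies[\![e]\!]\rho\neq[\![v]\!]$.

*Outline of Proof.* Apply Lemma 1 with all the weight on $\rho$. Details are in Appendix A.2.

## 5 Related Work

### 5.1 Compiler correctness

Cajal, its compiler and both theorems are due to Velez-Ginorio, Amin, Kording and Zdancewic [1]. Their sequel [2] adds natural numbers and iteration. It also simplifies the metatheory by making the compiler a function and replacing matrices with abstract linear maps. Its proof keeps the same four parts.

The table lists the inductions in each proof. It leaves out dimension checking and elementary facts about syntax, which all three share.

| Induction establishing | In [1] | In [2] | Here |
|---|---|---|---|
| Programs satisfy a logical relation | B.6 | Lemma 1 | Lemma 1 |
| The compiler is multilinear | B.10, B.11 | Lemma 4 | not needed |
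| The compiler commutes with substitution | B.12, B.13 | Lemma 5 | not needed |
| Evaluation preserves the compiled output | B.3 | Lemma 3 | not needed |

Our whole argument has the shape of the first row, which [1] and [2] use only for termination. It never types or compiles an expression produced by substitution, so it does not need preservation of typing either.

### 5.2 Logical relations

Defining a predicate by recursion on types is Tait's method [3]. Its use to connect evaluation with denotations goes back to Plotkin's adequacy theorem [4]. Tracking is a standard relation of this kind.

The textbook use of that method would prove that $\sigma(x)\sim\rho(x)$ for all $x$ implies $\sigma(e)\sim[\![e]\!]\rho$. This already removes the last two rows of the table. However, its function case requires

$$\sum_j a_j\,[\![e]\!](\rho\{x\mapsto b_j\})=[\![e]\!](\rho\{x\mapsto a\}).$$

That is the linearity lemma, which [1] singles out as its central one. It takes a second induction, with subcases according to which premise holds the variable. Compiling to abstract linear maps does not avoid it, since one must then show that the body of a function defines a linear map.

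Lemma 1 removes this induction too, because its induction hypothesis delivers the left side directly. The only algebra that remains is equation (1) and the factoring of two double sums.

### 5.3 Matrix semantics

The weighted sum comes from matrix models of linear logic, notably probabilistic coherence spaces [5, 6] and weighted relational models [7]. There an open term denotes a matrix acting on a tensor product, and abstraction merely reindexes its entries [6, Section 2.4]. When $\mu$ is supported on basis vectors, $\langle e\rangle\mu$ is just such a matrix applied to $\bigotimes_x\bar\mu_x$. These works also relate vectors to closed terms to prove adequacy. They treat languages with recursion, and combine the relation with a separate soundness theorem.

Our step is to put the sum into the induction hypothesis for the Cajal compiler as given, and to allow weights on arbitrary vectors. Functions need a basis expansion, while linking needs a single vector. Both are weightings, so we never have to prove that they give the same output.

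## 6 Discussion

Correctness of the Cajal compiler needs little more than the usual proof of termination, once each expression is paired with the right vector.

Our proof does not recover the intermediate lemmas of [1] that it avoids. Multilinearity of the compiler, and the equation $[\![e]\!]=[\![v]\!]$ for $e\Downarrow v$ at function types, remain useful facts, though neither correctness theorem requires them. We have also not treated the iteration of [2].

## References

[1] J. Velez-Ginorio, N. Amin, K. P. Kording and S. Zdancewic. Compiling to linear neurons. arXiv:2511.13769, 2025.

[2] J. Velez-Ginorio, N. Amin, K. Kording and S. Zdancewic. Compiling to recurrent neurons. *Proc. ACM Program. Lang.* 10 (PLDI), Article 267, 2026. arXiv:2511.14953.

[3] W. W. Tait. Intensional interpretations of functionals of finite type I. *Journal of Symbolic Logic* 32(2), 198–212, 1967.

[4] G. D. Plotkin. LCF considered as a programming language. *Theoretical Computer Science* 5(3), 223–255, 1977.

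[5] V. Danos and T. Ehrhard. Probabilistic coherence spaces as a model of higher-order probabilistic computation. *Information and Computation* 209(6), 966–991, 2011.

[6] T. Ehrhard, M. Pagani and C. Tasson. Full abstraction for probabilistic PCF. arXiv:1511.01272, 2015.

[7] J. Laird, G. Manzonetto, G. McCusker and M. Pagani. Weighted relational models of typed lambda-calculi. *LICS 2013*, 301–310.

## A Proofs

### A.1 Theorem 1 (Compiling agrees with evaluating)

*Proof.* Lemma 1 with $\Delta=\varnothing$ gives $e\sim_{\mathbf 2}[\![e]\!]$. So $e$ has a unique value $w\in\{\mathsf{tt},\mathsf{ff}\}$, and $[\![e]\!]=[\![w]\!]$. The value $v$ is also $\mathsf{tt}$ or $\mathsf{ff}$, since it has type $\mathbf 2$. Because $[\![\mathsf{tt}]\!]\neq[\![\mathsf{ff}]\!]$,

$$e\Downarrow v\iff w=v\iff[\![e]\!]=[\![v]\!].\qquad\square$$

### A.2 Theorem 2 (Compiling agrees with evaluating after linking)

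*Proof.* Each $\sigma(x)$ is a closed program, so Lemma 1 gives $\sigma(x)\sim\rho(x)$. Let $\mu_x$ be $1$ at $\rho(x)$ and $0$ elsewhere. Then $\bar\mu_x=\rho(x)$ and $\langle e\rangle\mu=[\![e]\!]\rho$. Lemma 1 now gives $\sigma(e)\sim[\![e]\!]\rho$, and we conclude as in A.1. $\square$

The derivation of $\sigma(e)\sim[\![e]\!]\rho$ works for $e$ of any type. In particular $\sigma(e)$ has a value, which is [1, Theorem 1].

### A.3 Lemma 1 (Weighted sums track programs)

*Proof.* We induct on the typing derivation, for all $\sigma$ and $\mu$ at once. When the context is $\Delta_1\circ\Delta_2$, let $\mu_i$ be the restriction of $\mu$ to $\Delta_i$. Since the domains are disjoint, a target environment $\rho$ is an arbitrary pair $(\rho_1,\rho_2)$, and

$$\mu(\rho)=\mu_1(\rho_1)\,\mu_2(\rho_2). \tag{2}$$

▷ **Case** $x:\tau\vdash x:\tau$.

The context contains only $x$, so $\langle x\rangle\mu=\bar\mu_x$. This tracks $\sigma(x)$ by assumption.

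▷ **Case** $\varnothing\vdash c:\mathbf 2$, where $c$ is $\mathsf{tt}$ or $\mathsf{ff}$.

The context is empty, so $\langle c\rangle\mu=[\![c]\!]$. This tracks $c$ because $c\downarrow c$.

▷ **Case** $\Delta\vdash\lambda x.e:\tau_1\multimap\tau_2$.

The expression $\sigma(\lambda x.e)=\lambda x.\sigma(e)$ is a closed value. Given a closed value $v$ with $v\sim_{\tau_1}a$, we must show that $\langle\lambda x.e\rangle\mu\cdot a$ tracks $\{x\mapsto v\}(\sigma(e))$.

Extend $\mu$ to a weighting $\nu$ of $\Delta,x:\tau_1$ by setting $\nu_x(b_j)=a_j$, with $\nu_x=0$ off the basis. Then $\bar\nu_x=a$, so the induction hypothesis applies to $\sigma\{x\mapsto v\}$ and $\nu$. It gives $\{x\mapsto v\}(\sigma(e))\sim\langle e\rangle\nu$. By (1),

$$
\langle e\rangle\nu
=\sum_\rho\mu(\rho)\sum_j a_j\,[\![e]\!](\rho\{x\mapsto b_j\})
=\sum_\rho\mu(\rho)\,\big([\![\lambda x.e]\!]\rho\cdot a\big)
=\langle\lambda x.e\rangle\mu\cdot a.
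$$

▷ **Case** $\Delta_1\circ\Delta_2\vdash e_1e_2:\tau_2$.

By (2) and distributivity,

$$
\langle e_1e_2\rangle\mu
=\sum_{\rho_1,\rho_2}\mu_1(\rho_1)\,\mu_2(\rho_2)\,\big([\![e_1]\!]\rho_1\cdot[\![e_2]\!]\rho_2\big)
=\langle e_1\rangle\mu_1\cdot\langle e_2\rangle\mu_2.
$$

The induction hypothesis for $e_2$ gives $\sigma(e_2)\downarrow v$ with $v\sim\langle e_2\rangle\mu_2$. The one for $e_1$ then gives $\sigma(e_1)\downarrow\lambda x.e'$ with

$$\{x\mapsto v\}(e')\sim\langle e_1\rangle\mu_1\cdot\langle e_2\rangle\mu_2.$$

By the evaluation rule for applications, $\sigma(e_1e_2)$ has the same unique value as $\{x\mapsto v\}(e')$. So the same vector tracks it.

▷ **Case** $\Delta_1\circ\Delta_2\vdash e:\tau$, where $e=\mathsf{if}\ e_1\ \mathsf{then}\ e_2\ \mathsf{else}\ e_3$.

By (2) and distributivity,

$$
\begin{aligned}
\langle e\rangle\mu
&=\sum_{\rho_1,\rho_2}\mu_1(\rho_1)\,\mu_2(\rho_2)\Big(([\![e_1]\!]\rho_1)_1\,[\![e_2]\!]\rho_2+([\![e_1]\!]\rho_1)_2\,[\![e_3]\!]\rho_2\Big)\\
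&=(\langle e_1\rangle\mu_1)_1\,\langle e_2\rangle\mu_2+(\langle e_1\rangle\mu_1)_2\,\langle e_3\rangle\mu_2.
\end{aligned}
$$

The induction hypothesis for $e_1$ leaves two possibilities.

- $\sigma(e_1)\downarrow\mathsf{tt}$ and $\langle e_1\rangle\mu_1=(1,0)^\top$. Then $\langle e\rangle\mu=\langle e_2\rangle\mu_2$, which tracks $\sigma(e_2)$ by induction.
- $\sigma(e_1)\downarrow\mathsf{ff}$ and $\langle e_1\rangle\mu_1=(0,1)^\top$. Then $\langle e\rangle\mu=\langle e_3\rangle\mu_2$, which tracks $\sigma(e_3)$ by induction.

Either way, $\sigma(e)$ has the same unique value as the selected branch. So $\sigma(e)\sim\langle e\rangle\mu$. $\square$
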